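\documentclass{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{float,algorithm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\p}{\boldsymbol p}
\newcommand{\q}{\boldsymbol q}
\newcommand{\tr}{\operatorname{tr}}

\title{Perfect unmixing of noisy random mixtures in Bayes Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random mixtures of $m$ densities in a Bayes Hilbert space, observed with independent Gaussian noise that does not shrink with the sample size. The vertices, the law of the proportions and the noise covariance are all unknown, and the probabilistic pure pixel assumption holds. If no contrast of the vertices lies in the Cameron--Martin space of the noise, one estimator consistently recovers $m$, the vertices and the proportions of an individual observation. For absolutely continuous proportions, this condition is also necessary for the last task. We then determine the minimax rates, for fixed $m$ and up to logarithmic factors. Suppose that the best affine predictor of the proportions from $d$ basis coefficients has error $O(d^{-\beta})$, and that each proportion exceeds $1-t$ with probability at least a small multiple of $t^a$. Then the rate for the proportions is $n^{-\varkappa}$, with $\varkappa=\min\{\beta/(1+\beta\min(a,2)),\,1/a\}$, and the rate for the vertices is $n^{-\min(\varkappa,1/2)}$. Both are attained without knowledge of $m$, $a$ or $\beta$, by a small pilot fit followed by linear programmes and least squares.
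\end{abstract}

\section{Introduction}
\label{intro}

Unmixing has two outputs. One is a list of pure components, or vertices. The other is the composition of each observed unit, which in hyperspectral imaging is displayed as a set of abundance maps. The second is the more delicate. A larger sample carries more information about the vertices, but each unit is still observed once, with its own noise.

Patan\`e, Greven and Menafoglio \cite{PGM} recently formulated unmixing for density-valued data in the Bayes Hilbert space. They introduced the \emph{Probabilistic Pure Pixel} (3P) assumption, which places every vertex in the support of the noiseless mixture. Under 3P and a tightness condition, they proved that the noiseless mixture has a unique representation with maximally dispersed proportions. For estimation they add Gaussian noise with unknown covariance, truncate to finitely many principal components, and fit ilr-normal proportions. Their theory does not address whether the vertices and the individual proportions can be recovered from noisy data, or how fast.

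Finite-dimensional results are discouraging. Guarantees for geometric algorithms contain an error term that scales with the noise level \cite{GV,BK}. Deconvolution removes this term, but its rates are logarithmic. This holds for convex supports under known Gaussian noise \cite{BKY}, and for more general supports under unknown noise with independent blocks \cite{CGL}. Moreover, with non-singular Gaussian noise in $\R^k$, no method recovers an individual composition consistently.

In this work, we show that the infinite-dimensional model behaves differently. Under 3P, individual proportions can be recovered with vanishing error whenever no contrast of the vertices belongs to the Cameron--Martin space of the noise. This requires no labels, no pure observations, no parametric law for the proportions and no knowledge of the noise covariance. The condition holds for generic vertices, and it is necessary when the proportions have a density (Theorem~\ref{thm:dichotomy}).

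Our main result, Theorem~\ref{thm:rates}, gives the minimax rates up to logarithmic factors. It assumes a polynomial lower bound on the mass near the vertices, and an approximation error that decays at least polynomially. The rates are polynomial in the sample size. Depending on the mass near the vertices, they are governed by the boundary of the simplex, by the non-Gaussianity of the bulk of the data, or by the scarcity of nearly pure units. The lower bound also shows that, in the worst case, the vertices can be estimated essentially no more accurately than the proportions of a single unit, although the whole sample shares them.

The closest earlier work concerns discrete labels. Delaigle and Hall \cite{DH} discovered that functional data can be classified with vanishing error, and Berrendero, Cuevas and Torrecilla \cite{BCT} explained this through the mutual singularity of Gaussian measures. Delaigle, Hall and Pham \cite{DHP} obtained asymptotically perfect clustering from projections. Vidal \cite{Vidal} relates singularity in a two-component Gaussian mixture to a fourth-order moment operator. In unmixing, the latent variable is continuous, its law is unknown, and there are no gaps between clusters to exploit. We are not aware of earlier consistency or minimax results on exact recovery in this setting.

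Several of our tools are borrowed. The pilot criterion is a form of the minimum-volume principle \cite{Craig,Chan}, here optimised over projections as well as simplices. Linear programming is a classical method in non-regular regression \cite{Smith}, and anchoring a convex programme at a rough estimate is known from phase retrieval \cite{BR,GS}. The least squares step uses the integration by parts identity of non-Gaussian component analysis \cite{NGCA}. The lower bound uses moment matching, as is standard for Gaussian mixtures \cite{WY}.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:ident} characterises when individual proportions are recoverable, and Section~\ref{sec:rates} states the minimax rates. Section~\ref{sec:procedure} describes the estimator. Proofs are collected in the appendices.

\section{Theoretical background}
\label{sec:background}

\subsection{Noisy Bayes Hilbert mixtures}

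The centred log-ratio transformation is a linear isometry from the Bayes Hilbert space $B^2(I)$ onto $\Hs=L^2_0(I)$ \cite{BHS}. We identify each density with its image. The noisy mixture $\bigoplus_j p_j\odot h_j\oplus\epsilon$ of \cite{PGM} then reads
\begin{equation}
Y=\sum_{j=1}^m p_jh_j+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Gamma),\qquad m\ge2 .
\label{model}
\end{equation}
Here $\p=(p_1,\dots,p_m)'$ takes values in the simplex $S^m$ and is independent of $\epsilon$, and $\Gamma$ is a trace-class covariance operator. We observe $n$ independent copies of $Y$. All results hold in any infinite-dimensional separable Hilbert space.

\begin{definition}[3P with a modulus]
\label{def:3P}
Let $\omega:[0,1]\to[0,1]$ be positive on $(0,1]$. The mixture satisfies 3P with modulus $\omega$ if
\[
\PP(p_j\ge1-t)\ge\omega(t)\qquad\text{for all }t\in[0,1]\text{ and }j=1,\dots,m .
\]
It satisfies 3P if it does so for some modulus.
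\end{definition}

For affinely independent vertices, this is the assumption of \cite{PGM}. Dirichlet proportions have a modulus of the form $c_0t^a$. The case $a=0$, with $0^0=1$, means that pure units have positive probability.

An estimator returns vertices $\hat h_1,\dots,\hat h_m$ and a map $\hat\p:\Hs\to\R^m$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\|\cdot\|_\Hs$ for the norm of $\Hs$. The losses are
\[
L_p=\min_\pi\max_j\|\hat p_{\pi(j)}(Y)-p_j\|,\qquad
L_h=\min_\pi\max_j\|\hat h_{\pi(j)}-h_j\|_\Hs,
\]
where $\pi$ ranges over permutations. In $L_p$, the pair $(Y,\p)$ is a new unit and the sample is held fixed. The units of the sample itself can be unmixed by fitting on one half and evaluating on the other. Both losses are infinite if the number of vertices is wrong.

\subsection{Affine predictors of the proportions}

Let $\mathcal L$ be the space of random variables $g=v\cdot\p+\langle w,\epsilon\rangle$, with $v\in\R^m$ and $w\in\Hs$. Put
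\[
v(g)=v,\qquad \tau(g)=\langle w,\Gamma w\rangle^{1/2},\qquad N(g)=\|v(g)\|_\infty+\tau(g).
\]
The space $\mathcal L$ contains the constants and the $p_j$. It also contains $f(Y)$ for every affine functional $f(y)=f(0)+\langle w,y\rangle$, with $v_i(f)=f(h_i)$. We write $f$ for $f(Y)$ when no confusion can arise.

On the event $\{p_i\ge1-t\}$ we have
\begin{equation}
|v\cdot\p-v_i|\le2t\|v\|_\infty .
\label{near}
\end{equation}
Under 3P, the choice $t=1/4$ gives $\|v\|_\infty\le\kappa\|v\cdot\p\|$, where $\kappa=2\,\omega(1/4)^{-1/2}$. Hence $M=\E[\p\p']$ has a bounded inverse. Since $\|g\|^2=\|v\cdot\p\|^2+\tau(g)^2$, we also get
\begin{equation}
\|g\|\le N(g)\le(\kappa+1)\|g\|\qquad(g\in\mathcal L).
\label{equiv}
\end{equation}

A \emph{dictionary} $\F$ is a finite-dimensional space of affine functionals that contains the constants. Its \emph{oracle error} is
\[
\sigma(\F)=\max_j\min_{f\in\F}\|f(Y)-p_j\| .
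\]
Fix an orthonormal basis $(\phi_k)_{k\ge1}$ of $\Hs$. Let $\F_d$ be the dictionary of functionals with $w\in\operatorname{span}(\phi_1,\dots,\phi_d)$, and set $\sigma_d=\sigma(\F_d)$.

\section{Identifiability of individual proportions}
\label{sec:ident}

The Cameron--Martin space of the noise is $\Gamma^{1/2}\Hs$. The laws of $\epsilon$ and $x+\epsilon$ are equivalent if $x$ belongs to it, and mutually singular otherwise \cite{Bog}.

\begin{definition}[Separation from the noise]
\label{def:sep}
The vertices are \emph{separated from the noise} if $\sum_ju_jh_j\notin\Gamma^{1/2}\Hs$ for every non-zero $u\in\R^m$ with $\sum_ju_j=0$.
\end{definition}

Informally, every contrast of the vertices has features too sharp to be imitated by the noise. The condition does not change when $\Gamma$ is multiplied by a positive constant, so it does not require the noise to be small.

\begin{proposition}
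\label{prop:sep}
Under 3P, the vertices are separated from the noise if and only if $\sigma_d\to0$.
\end{proposition}

\begin{theorem}[Perfect unmixing]
\label{thm:dichotomy}
\leavevmode
\begin{enumerate}[(i)]
\item There is one estimator with the following property. For every model \eqref{model} that satisfies 3P and whose vertices are separated from the noise, it selects the correct $m$ with probability tending to one, and $L_p\to0$ and $L_h\to0$ in probability.
\item Suppose that $\p$ has a density on $S^m$ and that the vertices are not separated from the noise. Then there is $c>0$ such that $L_p\ge c$ for every measurable map $\hat\p$, even one that depends on the true parameters.
\end{enumerate}
\end{theorem}

Ilr-normal proportions have a density and satisfy 3P, so for them Theorem~\ref{thm:dichotomy} is an exact criterion. The proof of (ii) also applies to a fixed truncation of the data with non-singular noise covariance. Consistent abundance maps then require the truncation level to grow.

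\begin{remark}[Separation is generic]
For any $\Gamma$, the separated $m$-tuples form a dense $G_\delta$ subset of $\Hs^m$. Indeed, the set $\Gamma^{1/2}\{\|z\|_\Hs\le A\}$ is compact, so the tuples with a contrast $\sum_ju_jh_j$, $|u|=1$, in this set form a closed set. It has empty interior, since for any $\delta>0$ and large $k$ the tuple $(h_j+\delta\phi_{k+j})_j$ lies outside it. Baire's theorem, applied to $A=1,2,\dots$, gives the claim.
\end{remark}

\section{Minimax rates of unmixing}
\label{sec:rates}

Fix $m\ge2$, $R>0$, $a\ge0$ and $0<c_0\le2^{-a}/(20m)$. Let $s=(s_d)$ be a positive non-increasing sequence with $s_d=O(d^{-\beta})$ for some $\beta>0$. If $a=0$, assume also that $\inf_ds_{2d}/s_d>0$. Let $\mathcal P(a,s)$ be the class of models \eqref{model} that satisfy 3P with modulus $c_0t^a$ and
\begin{equation}
\max_j\|h_j\|_\Hs\le R,\qquad \tr\Gamma\le R^2,\qquad \sigma_d\le s_d\quad\text{for all }d\ge m .
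\label{class}
\end{equation}
With $b=\min(a,2)$, define
\[
r_n=\min_{d\ge m}\Big\{s_d+\Big(\frac dn\Big)^{1/b}\Big\}+n^{-1/a}\quad\text{if }a>0,
\qquad\qquad r_n=s_n\quad\text{if }a=0 .
\]

\begin{theorem}[Minimax rates]
\label{thm:rates}
There is a constant $C$ such that the following hold both for $(L,\varrho_n)=(L_p,r_n)$ and for $(L,\varrho_n)=(L_h,r_n+n^{-1/2})$.
\begin{enumerate}[(i)]
\item Algorithm~\ref{algo}, which uses none of $m,R,a,c_0,s$, satisfies
\[
\sup_{\mathcal P(a,s)}\PP\big(L>\varrho_n(\log n)^{C}\big)\longrightarrow0 .
\]
\item Every estimator satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P(a,s)}\PP\big(L\ge\varrho_n(\log n)^{-C}\big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

The upper restriction on $c_0$ is used only in (ii). Minimising over $d$ gives the following.

\begin{corollary}
\label{cor:rates}
If $s_d\asymp d^{-\beta}$, then up to logarithmic factors the minimax rates over $\mathcal P(a,s)$ are $n^{-\varkappa}$ for the proportions and $n^{-\min(\varkappa,1/2)}$ for the vertices, where
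\[
\varkappa=\begin{cases}
\beta/(1+a\beta), & 0\le a\le2,\\
\beta/(1+2\beta), & 2\le a\le2+1/\beta,\\
1/a, & a\ge2+1/\beta .
\end{cases}
\]
\end{corollary}

In the first regime, the units near the boundary of the simplex reveal how to cancel the noise. In the second, the bulk of the data is more informative, and the rate does not depend on $a$. In the third, the rate is the one that would hold without noise. When $a\le2-1/\beta$, the vertices are estimated at the parametric rate up to logarithms, although the law of $\p$ and the operator $\Gamma$ are both unknown.

A fixed basis may be poorly suited to the noise. The next result shows that no basis needs to be chosen.

\begin{proposition}[Unknown Karhunen--Lo\`eve basis]
\label{prop:KL}
Fix $A>0$ and modify the class $\mathcal P(a,s)$ as follows. Require the eigenvalues $\gamma_1\ge\gamma_2\ge\dots$ of $\Gamma$ to be positive with $\sum_{l>k}\gamma_l\le Ak\gamma_k$ for all $k$, and compute $\sigma_d$ in the corresponding, unknown, eigenbasis. In Algorithm~\ref{algo}, replace $\operatorname{span}(\phi_1,\dots,\phi_d)$ by the span of $d$ observations set aside for this purpose. Then Theorem~\ref{thm:rates}(i) holds over the modified class.
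\end{proposition}

\begin{remark}[Two Beta vertices]
Take the vertices Beta$(2,5)$ and Beta$(5,2)$ used as an illustration in \cite{PGM}. Let $p_1$ be uniform, so that $a=1$, and let $\epsilon$ be any positive multiple of a Brownian motion minus its integral. The eigenfunctions of $\Gamma$ are $\psi_k(x)=\sqrt2\cos(k\pi x)$, with $\gamma_k\asymp k^{-2}$. The contrast $3\log\{x/(1-x)\}$ has coefficients of order $1/k$ for odd $k$. In this basis,
\[
\sigma_d^{-2}=\frac1{\operatorname{Var}p_1}+\sum_{k\le d}\frac{\langle h_1-h_2,\psi_k\rangle^2}{\gamma_k}\asymp d .
\]
Thus $\beta=1/2$, and both losses are at most $n^{-1/3}$ up to logarithms, whatever the amplitude of the noise.
\end{remark}

\section{Unmixing via linear programming and least squares}
\label{sec:procedure}

The estimator has four building blocks, which are applied to independent parts of the sample. In describing each block, we call its data $Y_1,\dots,Y_n$ and write $\E_n$ for the empirical mean.

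The propositions below hold along arbitrary sequences of models and dictionaries, provided that $m$ and the 3P modulus $\omega$ are fixed. They are therefore uniform in the model. By conditioning, they also apply to inputs computed from independent data whose hypotheses hold in probability. ``With high probability'' means with probability tending to one.

\subsection{The pilot fit}

A functional that cancels the noise is bounded, whereas a Gaussian one has a sample maximum of order $\sqrt{\log n}$ standard deviations. For a dictionary $\F$, set
\[
\chi_k=\frac1{\sqrt{\log n}}\ \inf_V\ \sup_{x\in V\setminus\{0\}}\frac{\max_l|x_l|}{(n^{-1}\sum_lx_l^2)^{1/2}},
\qquad \hat m=\max\{k:\chi_k\le1/4\}.
\]
The infimum runs over the $k$-dimensional subspaces $V$ of $\{(f(Y_1),\dots,f(Y_n)):f\in\F\}$, and $\hat m=1$ if no $k$ qualifies. With $x_-=\max(-x,0)$, the pilot $\q\in\F^{\hat m}$ solves
\begin{equation}
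\text{maximise }\det\E_n[\q\q']\quad\text{subject to}\quad\sum_jq_j=1,\qquad\max_j\E_n(q_j)_-\le\sqrt{\chi_{\hat m}}\,.
\label{pilot}
\end{equation}
As in \cite{PGM}, the fitted proportions are made as dispersed as possible, although dispersion is here measured by a determinant. All optimisers are chosen measurably.

\begin{proposition}
\label{prop:pilot}
If $\dim\F\le\sqrt n+1$ and $\sigma(\F)\to0$, then $\hat m=m$ with high probability and, after relabelling, $\max_j\|q_j-p_j\|\to0$ in probability.
\end{proposition}

In the next two blocks, $\q$ is any vector of affine functionals with $\sum_jq_j=1$ and $\max_j\|q_j-p_j\|\to0$. No rate is required of it.

\subsection{The boundary step}

Let $\ell(g)=(\E_n[\q\q'])^{-1}\E_n[\q g]$. Linearising the log-determinant at $\q$ gives a linear programme in $(f_1,\dots,f_m)\in\F^m$:
\begin{equation}
\text{maximise }\sum_j\ell_j(f_j)\quad\text{subject to}\quad\sum_jf_j=1,\qquad f_j(Y_l)\ge0\ \text{ for all }j,l .
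\label{LP}
\end{equation}

\begin{proposition}
\label{prop:LP}
Suppose that $t=t_n\to0$, $\dim\F=o(n\,\omega(t))$ and $\sigma(\F)\sqrt{\log n}\to0$. With high probability, \eqref{LP} has a solution, and every solution satisfies
\[
\max_j\|f_j-p_j\|\le C\big(\sigma(\F)\sqrt{\log n}+t\big).
\]
\end{proposition}

\subsection{The bulk step}

For a polynomial $P$ on $\R^m$, let $\hat f_P\in\F$ be the least squares fit of the pseudo-response
\begin{equation}
\hat W_P=P(\q)-\q\cdot\E_n\nabla P(\q).
\label{pseudo}
\end{equation}
At the population level, the second term makes the response exactly uncorrelated with the noise.

\begin{proposition}
\label{prop:LS}
Fix an odd integer $k\ge2\kappa^2$, and suppose that $\dim\F=o(n)$. Let $\F'$ be spanned by the constants and by the $\hat f_P$, where $P$ ranges over the monomials of degree $k$. Then
\[
\sigma(\F')\le\sigma(\F)+O_P\big(\sqrt{\dim\F/n}\big).
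\]
\end{proposition}

\subsection{The vertices and the full algorithm}

Given a vector $\hat\p$ of affine functionals, we regress the data on the fitted proportions:
\begin{equation}
(\hat h_1,\dots,\hat h_m)=\E_n[Y\hat\p']\,(\E_n[\hat\p\hat\p'])^{-1}.
\label{vertices}
\end{equation}

\begin{proposition}
\label{prop:vert}
If $\max_j\|h_j\|_\Hs$ and $\tr\Gamma$ are bounded and $\Delta=\max_j\|\hat p_j-p_j\|\to0$, then $\max_j\|\hat h_j-h_j\|_\Hs=O_P(\Delta+n^{-1/2})$.
\end{proposition}

\begin{algorithm}[H]
Take four disjoint parts of the sample. The first has size $n_0\le n/5$, where $n_0\to\infty$, and the others have size $\lfloor n/5\rfloor$.
\begin{enumerate}
\item On part 1, compute $\hat m$ and the pilot $\q$ with the dictionary $\F_{\lfloor\sqrt{n_0}\rfloor}$.
\item On part 2, for each power of two $d\le n/\log n$, solve \eqref{LP} in $\F_d$. Also compute $\hat f_P\in\F_d$ for all monomials $P$ of degree at most $(\log n)^{1/\hat m}$.
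\item Let $\mathcal A$ be spanned by the constants and all functionals from step 2. On part 3, solve \eqref{LP} in $\mathcal A$, and call the solution $\hat\p$.
\item On part 4, compute the vertices by \eqref{vertices}.
\end{enumerate}
A linear programme without a solution returns $\q$.
\caption{Adaptive unmixing}
\label{algo}
\end{algorithm}

Step 3 chooses the truncation level, and also chooses between the boundary and bulk steps. Only step 1 is non-convex, and $n_0$ may grow arbitrarily slowly.

\section*{Conclusion}

Under 3P and separation from the noise, Gaussian noise of fixed size and unknown covariance can be removed from individual observations by an unsupervised procedure. Over the classes $\mathcal P(a,s)$, the attainable accuracy is determined, up to logarithms, by the oracle error and the mass near the vertices.

We have not identified the exact logarithmic factors or the dependence on $m$. Ilr-normal proportions are covered by Theorem~\ref{thm:dichotomy} and by the propositions of Section~\ref{sec:procedure}. Their modulus is not polynomial, however, and the minimax rate in that parametric submodel remains open. Finally, the densities are assumed to be fully observed. On a fixed grid the oracle error usually has a positive floor, and exact recovery is then lost.

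\appendix

\section{Proofs of Section \ref{sec:ident}}

Throughout, $e_1,\dots,e_m$ is the standard basis of $\R^m$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:sep}}:
Assume separation, and consider the subspace $\{(v(f),\Gamma^{1/2}w):f\in\bigcup_d\F_d\}$ of $\R^m\times\Hs$. If $(u,z)$ is orthogonal to it, then $\sum_ju_j=0$ and $\sum_ju_jh_j+\Gamma^{1/2}z=0$, so $u=0$. Hence each $(e_j,0)$ lies in the closure of the subspace, and $\sigma_d\to0$.

Conversely, assume $\sigma_d\to0$, and let $\sum_ju_j=0$ and $\sum_ju_jh_j=\Gamma^{1/2}z$. Then $|u\cdot v(f)|\le\|z\|_\Hs\,\tau(f)$ for every affine $f$. By \eqref{equiv}, there are functionals with $v(f)\to e_j$ and $\tau(f)\to0$. Thus $u_j=0$ for every $j$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:dichotomy}}:
(i) Compute the pilot on $n_0=\lfloor n/2\rfloor$ observations with the dictionary $\F_{\lfloor\sqrt{n_0}\rfloor}$. Set $\hat\p=\q$, and apply \eqref{vertices} to the other observations. The claim follows from Propositions~\ref{prop:sep}, \ref{prop:pilot} and \ref{prop:vert}.

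(ii) It suffices to show that $F(Y)=\E[\p\mid Y]$ is not almost surely equal to $\p$. Otherwise, the set of $x\in S^m$ for which $F(\sum_jx_jh_j+\epsilon)=x$ almost surely has probability one, and hence positive Lebesgue measure. Let $u$ violate Definition~\ref{def:sep}. By Fubini's theorem, this set contains distinct points $x,x'$ whose difference is parallel to $u$. The laws of $\sum_jx_jh_j+\epsilon$ and $\sum_jx'_jh_j+\epsilon$ are equivalent. But $F=x$ almost surely under the first, and $F=x'$ almost surely under the second, a contradiction. \qed

\section{Proofs of Section \ref{sec:procedure} and of the upper bounds}

Constants $c,C$ may change from line to line and depend only on the fixed parameters. In this appendix, $Z$ is a standard normal variable. Each $g\in\mathcal L$ satisfies $|g|\le N(g)(1+|Z|)$ for a suitable $Z$. By \eqref{equiv} and H\"older's inequality,
\begin{equation}
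(\E|g|^r)^{1/r}\le C\sqrt r\,\|g\|\quad(r\ge1),\qquad\E|g|\ge c\|g\| .
\label{subg}
\end{equation}
Also, for any one $g$, the sample maximum of $|g|$ is at most $C\|g\|\sqrt{\log n}$ with high probability.

We use two standard inequalities. First, let $X$ be a random element of a Hilbert space whose linear functionals satisfy the first bound in \eqref{subg}. If $\Sigma=\E[X\otimes X]$ has norm at most one and trace at most $D$, then
\begin{equation}
\E\big\|\E_n[X\otimes X]-\Sigma\big\|_{\rm op}\le C\big(\sqrt{D/n}+D/n\big).
\label{cov}
\end{equation}
See \cite{KL} or \cite[Theorem 9.2.4]{Ver}; one may centre $X$ by multiplying it by a random sign. Second, over a class of sets of Vapnik--Chervonenkis (VC) dimension at most $D$, the largest difference between empirical and true probabilities has expectation at most $C\sqrt{D/n}$ \cite[Theorem 8.3.23]{Ver}. This applies to the sets $\{g\ge0\}$, where $g$ ranges over a $D$-dimensional space.

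\begin{lemma}
\label{lem:emp}
Let $\mathcal W\subset\mathcal L$ be a subspace of dimension $D=o(n)$. Uniformly over $g,\tilde g\in\mathcal W$,
\[
\E_n[g\tilde g]=\E[g\tilde g]+o_P(1)\|g\|\,\|\tilde g\|,\qquad
\E_ng_-=\E g_-+o_P(1)\|g\| .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:emp}}:
Let $X\in\R^D$ list an orthonormal basis of $\mathcal W$. The first claim is \eqref{cov}. The map $x\mapsto x_-$ is 1-Lipschitz and vanishes at zero. Symmetrisation and contraction therefore bound the expected supremum of $|\E_ng_--\E g_-|$ over $\|g\|\le1$ by $C(\E|X|^2/n)^{1/2}=C\sqrt{D/n}$. \qed

\medskip
For a dictionary $\F$, write $\sigma=\sigma(\F)$, and let $\Pi$ be the $L^2$ projection onto $\{f(Y):f\in\F\}$. Put $f_j^*=\Pi p_j$. Then $\|f_j^*-p_j\|\le\sigma$, and we may choose the functionals so that $\sum_jf_j^*=1$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:pilot}}:
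We apply Lemma~\ref{lem:emp} to the span of $\F$ and the $p_j$. All statements below hold with high probability.

\emph{Step 1: noise produces large values.} Put $x=\frac12\sqrt{\log n}$. Conditioning on $\p$ shows that $\PP(|f|\ge x\tau(f))\ge\PP(|Z|\ge x)=n^{-1/8+o(1)}$. The VC error for $\F$ is $O_P(n^{-1/4})$. Hence
\begin{equation}
\max_l|f(Y_l)|\ge\tfrac12\sqrt{\log n}\ \tau(f)\qquad\text{for all }f\in\F .
\label{large}
\end{equation}

\emph{Step 2: the number of vertices.} For $f=\sum_ju_jf_j^*$, we have $\|f\|\ge c|u|$ and $\max_l|f(Y_l)|\le C|u|(1+\sigma\sqrt{\log n})$. Therefore $\chi_m\le C(\sigma+(\log n)^{-1/2})\to0$. Any space of dimension greater than $m$ contains a non-zero $f$ with $v(f)=0$, for which $\tau(f)=\|f\|$. By \eqref{large}, $\chi_k\ge\frac12-o_P(1)$ for all $k>m$. Thus $\hat m=m$.

\emph{Step 3: the oracle is feasible.} Take a space $V$ that attains $\chi_m$ within a factor of two. By \eqref{large}, $\tau(f)\le C\chi_m\|f\|$ on $V$. Since $\chi_m\to0$, the map $v:V\to\R^m$ is injective, and so it is bijective. The element with $v(f)=e_j$ satisfies
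\[
\|f-p_j\|=\tau(f)\le C\chi_m(1+\tau(f)).
\]
It follows that $\sigma\le C\chi_m$. Consequently $\E_n(f_j^*)_-\le\E_n|f_j^*-p_j|\le2\sigma\le\sqrt{\chi_m}$, and $(f_j^*)_j$ is feasible in \eqref{pilot}. The optimal value is therefore at least $\det M-o_P(1)$.

\emph{Step 4: the maximiser.} The constraints give $\sum_j\E_n|q_j|=1+2\sum_j\E_n(q_j)_-\le2$. By Lemma~\ref{lem:emp}, \eqref{equiv} and \eqref{subg}, this implies $N(q_j)\le C$, and then $\E(q_j)_-=o_P(1)$. Put $A_{ji}=v_i(q_j)$. We have $\E(q_j)_-\ge\E(C+\tau(q_j)Z)_-$, so $\tau(q_j)=o_P(1)$. Jensen's inequality and \eqref{near} give
\[
\E(q_j)_-\ge\E(v(q_j)\cdot\p)_-\ge\omega(t)(-A_{ji}-2Ct)\qquad\text{for every }t\in(0,1],
\]
so $A_{ji}\ge-o_P(1)$. The columns of $A$ sum to one, because $\sum_jq_j=1$.

Now $\E_n[\q\q']=AMA'+o_P(1)$, and Step 3 yields $|\det A|\ge1-o_P(1)$. By Hadamard's inequality, a column-stochastic matrix with $|\det A|\ge1$ is a permutation matrix. By compactness, the distance from $A$ to the set of permutation matrices is $o_P(1)$. Together with $\tau(q_j)=o_P(1)$, this proves the claim. \qed

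\medskip\noindent\textbf{Proof of Proposition \ref{prop:LP}}:
Let $\mathcal W$ be spanned by $\F$, the $q_j$ and the $p_j$. Since $\E[\p g]=Mv(g)$ and $\q\to\p$ in $L^2$, Lemma~\ref{lem:emp} gives
\begin{equation}
\ell(g)=v(g)+o_P(1)\|g\|\qquad\text{uniformly over }g\in\mathcal W .
\label{anchor}
\end{equation}

With high probability, for each $i$ at least $n\omega(t)/2$ units have $p_i\ge1-t$. Given the proportions, the noise terms of these units are independent copies of $\epsilon$, and their number divided by $\dim\F$ tends to infinity. Moreover, $\PP(\langle w,\epsilon\rangle\le-\tau(f))\ge\PP(Z\le-1)$. By the VC inequality, with high probability every $f\in\F$ satisfies $\langle w,\epsilon_l\rangle\le-\tau(f)$ at one of these units. In view of \eqref{near},
\begin{equation}
f\in\F,\quad\min_lf(Y_l)\ge0\quad\Longrightarrow\quad v_i(f)\ge\tau(f)-2t\|v(f)\|_\infty\quad\text{for all }i .
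\label{margin}
\end{equation}

Set $\bar\sigma=C\sigma\sqrt{\log n}$, so that $|f_j^*-p_j|\le\bar\sigma$ on the whole sample with high probability. Then $f_j^0=(f_j^*+\bar\sigma)/(1+m\bar\sigma)$ is feasible, and $N(f_j^0-p_j)\le C\bar\sigma$.

Let $(f_j)_j$ be any feasible point whose objective is at least that of $(f_j^0)_j$. Put $g_j=f_j-p_j$ and $\Delta=\max_jN(g_j)$. We have $\sum_j\ell_j(g_j)\ge\sum_j\ell_j(f_j^0-p_j)$, so \eqref{anchor} gives $\sum_jv_j(g_j)\ge-C\bar\sigma-o_P(1)\Delta$. Since $\sum_jg_j=0$, this is the same as
\[
\sum_{i\ne j}v_i(g_j)\le C\bar\sigma+o_P(1)\Delta .
\]
For $i\ne j$, the number $z_{ij}=v_i(g_j)-\tau(g_j)+2t(1+\Delta)$ is non-negative by \eqref{margin}. As $t\to0$,
\[
\sum_{i\ne j}\big(z_{ij}+\tau(g_j)\big)\le C(\bar\sigma+t)+o_P(1)\Delta .
\]
Every term on the left is non-negative. A bound of the same form therefore holds for each $\tau(g_j)$, and for each $|v_i(g_j)|$ with $i\ne j$. It also holds for $|v_i(g_i)|=|\sum_{j\ne i}v_i(g_j)|$. Hence $\Delta\le C(\bar\sigma+t)+o_P(1)\Delta$, which gives the stated bound.

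The $o_P(1)$ terms do not depend on $(f_j)_j$. In particular, the programme is feasible and its objective is bounded above, so it has a solution. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:LS}}:
Let $W_P=P(\q)-\q\cdot\E\nabla P(\q)$, and let $w_i$ be the linear part of $q_i$. Gaussian integration by parts, conditionally on $\p$, gives for every $w\in\Hs$
\[
\E[\langle w,\epsilon\rangle P(\q)]=\sum_i\langle w,\Gamma w_i\rangle\,\E\partial_iP(\q)=\E[\langle w,\epsilon\rangle\,\q]\cdot\E\nabla P(\q).
\]
Thus $\E[\langle w,\epsilon\rangle W_P]=0$. Writing $\Lambda P=\E[\p W_P]$, we obtain $\E[gW_P]=v(g)\cdot\Lambda P$ for all $g\in\mathcal L$. Since $\E[g\p]=Mv(g)$,
\begin{equation}
\Pi W_P=\sum_j(M^{-1}\Lambda P)_j\,f_j^* .
\label{stein}
\end{equation}

We claim that $\Lambda$, acting on homogeneous polynomials of degree $k$, has a bounded right inverse. Suppose first that $\q=\p$. Given $x\in\R^m$ with $\|x\|_\infty=1$, take $P(y)=(x\cdot y)^k$ and $U=x\cdot\p$. Then $|U|\le1$ and $\E U^2\ge\kappa^{-2}$. Since $k$ is odd and $k\ge2\kappa^2$,
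\[
x\cdot\Lambda P=\E U^{k+1}-k\,\E U^2\,\E U^{k-1}\le-\E U^{k-1}\le-\kappa^{1-k}.
\]
The coefficients of $P$ are bounded, so the adjoint of $\Lambda$ is bounded below. By \eqref{subg}, $\q-\p\to0$ in every $L^r$. The matrix of $\Lambda$ for the actual $\q$ therefore differs by $o(1)$ from the one just considered, and the claim follows.

Choose $P_j$ with bounded coefficients and $\Lambda P_j=Me_j$. By \eqref{stein}, $\Pi W_{P_j}=f_j^*$. The residual $E_j=W_{P_j}-f_j^*$ is orthogonal to $\F$ and has a bounded fourth moment. For an orthonormal basis $(X_i)$ of $\{f(Y):f\in\F\}$, \eqref{subg} gives
\[
\E\sum_i(\E_n[X_iE_j])^2=\frac1n\sum_i\E[X_i^2E_j^2]\le C\,\frac{\dim\F}n .
\]
By Lemma~\ref{lem:emp}, the empirical Gram matrix of $(X_i)$ tends to the identity in operator norm. Hence the least squares fit of $W_{P_j}$ is within $O_P(\sqrt{\dim\F/n})$ of $f_j^*$. Replacing $W_{P_j}$ by $\hat W_{P_j}$ changes the fit by $O_P(n^{-1/2})$. Finally, $\hat f_{P_j}\in\F'$ by linearity. \qed

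\medskip\noindent\textbf{Proof of Proposition \ref{prop:vert}}:
Write $H=(h_1,\dots,h_m)$. The error of \eqref{vertices} is
\[
\Big(\E_n[H(\p-\hat\p)\hat\p']+\E_n[\epsilon(\hat\p-\p)']+\E_n[\epsilon\p']\Big)(\E_n[\hat\p\hat\p'])^{-1}.
\]
The first two terms are $O_P(\Delta)$ by the Cauchy--Schwarz and Markov inequalities. The third is centred, with mean squared norm at most $\tr\Gamma/n$. The last factor is $M^{-1}+o_P(1)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:rates}(i)}:
Consider any sequence of models in $\mathcal P(a,s)$. By Proposition~\ref{prop:pilot}, step 1 finds $m$ and a consistent pilot. The assumption on $s$ gives $r_n=O(n^{-c})$ for some $c>0$. We claim that, with high probability,
\begin{equation}
\sigma(\mathcal A)\le r_n(\log n)^C .
\label{cand}
\end{equation}

If $a>0$, round a minimiser in the definition of $r_n$ up to a power of two $d$. Then $d\le2nr_n^b$, so this value is used in step 2 for large $n$. For $a\le2$, apply Proposition~\ref{prop:LP} to $\F_d$ with $t=(d\log n/n)^{1/a}$. For $a>2$, apply Proposition~\ref{prop:LS} to $\F_d$; its fixed degree $k$ is eventually included in step 2. If $a=0$, apply Proposition~\ref{prop:LP} with $t=0$ and the largest $d$ of step 2. The condition on $s_{2d}/s_d$ then gives $s_d\le s_n(\log n)^C$. This proves \eqref{cand}.

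The dictionary $\mathcal A$ is independent of part 3 and has dimension $O(\log^2n)$. Apply Proposition~\ref{prop:LP} to it, with $t=(\log^3n/n)^{1/a}$ if $a>0$ and $t=0$ if $a=0$. This gives the bound on $L_p$. Proposition~\ref{prop:vert} gives the bound on $L_h$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:KL}}:
Let $\hat\F_d$ be the dictionary built from $d$ reserved observations. We show that $\sigma(\hat\F_d)\le2s_k$ with high probability whenever $k\ge m$ and $d/k\to\infty$.

The operator $\Sigma=\E[Y\otimes Y]$ differs from $\Gamma$ by an operator of rank at most $m$. Hence $\tr[\Sigma(\Sigma+\gamma_k)^{-1}]\le m+k+Ak$. Apply \eqref{cov} to $(\Sigma+\gamma_k)^{-1/2}Y$ with sample size $d$. With high probability, every $z$ orthogonal to the reserved observations satisfies $\langle z,\Sigma z\rangle\le\frac12\langle z,(\Sigma+\gamma_k)z\rangle$, that is,
\[
\|\langle z,Y\rangle\|^2\le\gamma_k\|z\|_\Hs^2 .
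\]
Take $f$ with $\|f-p_j\|\le s_k$ whose linear part $w$ lies in the span of the first $k$ eigenvectors of $\Gamma$. Then $\gamma_k\|w\|_\Hs^2\le\tau(f)^2\le s_k^2$. Replacing $w$ by its projection onto the span of the reserved observations therefore changes $f(Y)$ by at most $s_k$ in $L^2$, as required.

In particular, the pilot dictionary has vanishing oracle error. We can now repeat the preceding proof. If $a>0$, let $k$ be the minimiser in $r_n$ and take a power of two $d\asymp k\log n$. If $a=0$, take the largest $d$ of step 2 and $k=\lfloor d/\log n\rfloor$. Only the logarithmic factors change. \qed

\section{Proof of the lower bounds}

We prove Theorem~\ref{thm:rates}(ii). It suffices to treat each summand of $\varrho_n$ separately. We repeatedly use the following form of Le Cam's argument. Suppose that two priors on the class yield laws of the sample whose total variation distance tends to zero, and that no output has loss below $x$ under a model from each prior. Then the worst-case probability of a loss of at least $x$ is at least $\frac12-o(1)$.

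\subsection{A family of mixtures}

Put $\bar e=e_1-e_2$, and let $\Phi x=\frac R2\sum_{j\le m}x_j\phi_j$ for $x\in\R^m$. Take the following independent variables:
\begin{itemize}
\item $J$ is uniform on $\{1,\dots,m\}$;
\item $T=1$ with probability $\frac12$, and otherwise $T$ has distribution function $t^a$ on $[0,1]$ (a point mass at zero if $a=0$);
\item $\xi$ is an $\mathcal N(0,1/(16\log n))$ variable clipped to $[-\frac12,\frac12]$;
\item $B$ is Bernoulli with mean $\alpha\le\frac12$;
\item $\zeta$ has a finitely supported law $\lambda$ on $[-\frac14,\frac14]$, whose largest atom is $\rho\ge0$.
\end{itemize}
Define
\[
x=\begin{cases}
(1-T)e_J+T\big(\frac12(e_1+e_2)+\xi\bar e\big), & B=0,\\
e_1+\zeta\bar e, & B=1 .
\end{cases}
\]
Then $\Phi x$ is a mixture with vertices $h_1=\Phi(e_1+\rho\bar e)$ and $h_j=\Phi e_j$ for $j\ge2$, all of norm at most $3R/4$. Its proportions are
\begin{equation}
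p_1=\frac{x_1}{1+\rho},\qquad p_2=x_2+\frac{\rho x_1}{1+\rho},\qquad p_j=x_j\quad(j\ge3).
\label{newp}
\end{equation}

The event $\{B=0,\,J=j,\,T\le t/2\}$ has probability at least $(t/2)^a/(4m)\ge c_0t^a$. It implies $p_j\ge1-t$ if $j\ge2$, and also if $j=1$ and $t\ge2\rho$. For $j=1$ and $t<2\rho$, we use $\PP(p_1=1)\ge\alpha\lambda(\{\rho\})$. Hence 3P holds with modulus $c_0t^a$ provided that
\begin{equation}
\rho=0\qquad\text{or}\qquad\alpha\lambda(\{\rho\})\ge\rho^a/20 .
\label{valid}
\end{equation}
We call the case $\alpha=\rho=0$ the \emph{base mixture}.

\subsection{The terms $n^{-1/a}$ and $n^{-1/2}$}

In both comparisons below, $\sigma_d=0$ for all $d\ge m$.

Let $a>0$ and $\Gamma=0$. Compare the base mixture with the mixture for which $\lambda=\delta_\rho$ and $\alpha=\rho^a=1/(n\log n)$. The samples are at total variation distance at most $n\alpha\to0$. The first vertices are at distance of order $\rho$. By \eqref{newp}, the two proportion maps are at $L^2$ distance at least $c\rho$ on the common component $\{B=0\}$, under any relabelling. This gives the term $n^{-1/a}$ for both losses.

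Next, add the noise $\frac R2Z\phi_{m+1}$, with $Z$ standard normal, to the base mixture. Compare this model with its translate by $n^{-1/2}(\log n)^{-1}\phi_{m+1}$. The total variation distance between the samples tends to zero, which gives the term $n^{-1/2}$ for $L_h$.

\subsection{Noise that cannot be learned}

It remains to treat $\bar r=\min_{d\ge m}\{s_d+(d/n)^{1/b}\}$ if $a>0$, and $\bar r=s_n$ if $a=0$. If $a>0$ and $n\bar r^b\le\log^2n$, then $\bar r\le n^{-1/a}(\log n)^{2/b}$, and there is nothing more to prove. In the other cases, choose
\[
\begin{aligned}
d&=\lfloor n(\bar r/2)^b\rfloor-m, &\eta&=\bar r(\log n)^{-3/b} &&\text{if }a>0,\\
d&=\lceil n\log n\rceil, &\eta&=s_{d+m}/2 &&\text{if }a=0 .
\end{aligned}
\]
Put $\Psi=\E\min\{1,16\eta^2\log n/T^2\}$. For large $n$, we have $d\ge c\log^2n$, $\eta\ge\bar r(\log n)^{-C}$, $\eta^2\log n\to0$, and
\begin{equation}
2\eta\le s_{d+m},\qquad n(\Psi+\eta^a)=o(d).
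\label{choice}
\end{equation}
For $a=0$, \eqref{choice} is immediate. For $a>0$, the definition of $\bar r$ gives $s_{d+m}\ge\bar r/2$. Direct integration gives $\E\min\{1,y^2/T^2\}\le Cy^b\log(1/y)$ for small $y$. Hence $\Psi+\eta^a\le C\eta^b\log^2n=C\bar r^b/\log n$, as required.

For $\theta\in\R^d$ and $\boldsymbol Z\sim\mathcal N(0,I_d)$, take the noise
\[
\epsilon=(\theta\cdot\boldsymbol Z)\,\Phi\bar e+\frac R{2\sqrt d}\sum_{k=1}^dZ_k\phi_{m+k}.
\]
Observing $Y$ is equivalent to observing $\boldsymbol Z$ and $x+(\theta\cdot\boldsymbol Z)\bar e$. By \eqref{newp}, $\sigma_k\le|\theta|$ for $k\ge m$, and $\sigma_k=0$ for $k\ge m+d$. For large $n$, the model therefore belongs to $\mathcal P(a,s)$ whenever $|\theta|\le2\eta$ and \eqref{valid} holds.

Give $\theta$ the prior $\mathcal N(0,\eta^2I_d/d)$, for which $\PP(|\theta|>2\eta)\to0$. Index the sample by $l=1,\dots,n$ and a new unit by $l=0$. The probability that some $\xi_l$ is clipped is at most $2(n+1)n^{-2}$. At a cost of $o(1)$ in every probability, we may thus treat $\theta$ and the $\xi_l$ as exactly Gaussian.

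Let $\mathcal G_i$ be the $\sigma$-field generated by $(\boldsymbol Z_l,B_l,J_l,T_l)$ for all $l$, and by $(\zeta_l,Y_l)$ for $l\ne i$. The next lemma shows that, even given all this information, unit $i$ retains Gaussian noise of order $\eta$.

\begin{lemma}
\label{lem:post}
Let $\alpha\le\eta^a/2$, and allow the laws of the $\zeta_l$ to depend on $l$. Given $\mathcal G_i$, the variable $\theta\cdot\boldsymbol Z_i$ is Gaussian. Its conditional variance $V_i$ satisfies $\PP(V_i<\eta^2/4)\le2e^{-cd}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:post}}:
Given the other variables that generate $\mathcal G_i$, each $Y_l$ with $l\ne i$ is equivalent to the linear Gaussian observation $\theta\cdot\boldsymbol Z_l+(1-B_l)T_l\xi_l$. The posterior of $\theta$ is therefore Gaussian. Write its covariance as $\eta^2\Sigma/d$. Then $0\preceq\Sigma\preceq I_d$, and $\Sigma$ is independent of $\boldsymbol Z_i$.

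Add the observations one at a time, and put $y_l=d(1-B_l)T_l^2/(16\eta^2\log n)$. If the current normalised covariance is $\Sigma_*\preceq I_d$, then observation $l$ lowers its trace by
\[
\frac{|\Sigma_*\boldsymbol Z_l|^2}{\boldsymbol Z_l'\Sigma_*\boldsymbol Z_l+y_l}\le\min\Big\{1,\frac{|\boldsymbol Z_l|^2}{y_l}\Big\}.
\]
The variables on the right are independent and lie in $[0,1]$. By Jensen's inequality, each has mean at most $\Psi+\alpha$. By \eqref{choice} and Chernoff's bound, $\tr\Sigma\ge d/2$ outside an event of probability $e^{-cd}$.

Given $\Sigma$, \cite[Lemma 1]{LM} states that $\boldsymbol Z_i'\Sigma\boldsymbol Z_i\ge\tr\Sigma-2(u\tr\Sigma^2)^{1/2}$ with probability at least $1-e^{-u}$. Since $\tr\Sigma^2\le d$, the choice $u=d/64$ gives $V_i=\eta^2\boldsymbol Z_i'\Sigma\boldsymbol Z_i/d\ge\eta^2/4$. \qed

\paragraph{The proportions.}
Use the base mixture and condition on $T_0=1$. The first proportion of the new unit is then $\frac12+\xi_0$. Given $\mathcal G_0$ and $Y_0$, the variable $\xi_0$ is Gaussian with variance $(16\log n+1/V_0)^{-1}$. By Lemma~\ref{lem:post}, this variance is at least $\eta^2/5$ with high probability. Hence, for any estimator and $y=\eta/\log n$,
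\[
\PP\Big(\min_j\big|\hat p_j(Y_0)-\tfrac12-\xi_0\big|\le2y\ \Big|\ T_0=1\Big)\le Cy/\eta+o(1)\longrightarrow0 .
\]
On the other hand, $\PP(T_0=1)=\frac12$. If $L_p\le y$, Markov's inequality shows that the displayed event has probability at least $\frac12$, conditionally on $T_0=1$, on $\theta$ and on the sample. Thus $\PP(L_p\le y)\to0$ under the prior. This proves the remaining bound for $L_p$.

\paragraph{The vertices.}
Let $K=\lceil3\log n\rceil$, $z=1+K^{-2}$, and $z_k=\cos(k\pi/K)$ for $0\le k\le K$. Lagrange interpolation gives weights $u_k$ such that $P(z)=\sum_ku_kP(z_k)$ for all polynomials of degree at most $K$. The weights alternate in sign. Taking for $P$ the Chebyshev polynomial of degree $K$ gives
\[
\sum_k|u_k|=\cosh(K\operatorname{arccosh}z)\le e^{\sqrt2}<5 .
\]
Since $\sum_ku_k=1$, there is a single $\mu\ge\frac12$ for which
\[
\frac1{10}\sum_k(u_k)_+\delta_{z_k}+\mu\delta_1
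\qquad\text{and}\qquad
\frac1{10}\Big(\delta_z+\sum_k(u_k)_-\delta_{z_k}\Big)+\mu\delta_1
\]
are both probability measures. Let $\lambda_0$ and $\lambda_1$ be their images under multiplication by $\eta/8$. These laws are supported in $[-\eta/4,\eta/4]$ and share their first $K$ moments. Their largest atoms have mass at least $\frac1{10}$ and lie at distance $\eta/(8K^2)$ from each other. With $\alpha=\eta^a/2$, both mixtures satisfy \eqref{valid}, and their vertex sets differ by at least $c\eta/\log^2n$.

The $k$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{k!}$. Taylor expansion therefore gives, for every $V\ge\eta^2/4$,
\begin{equation}
\operatorname{TV}\big(\lambda_0*\mathcal N(0,V),\ \lambda_1*\mathcal N(0,V)\big)\le\sum_{k>K}\frac1{\sqrt{k!}}\Big(\frac\eta{4\sqrt V}\Big)^k\le2^{-K}\le n^{-2}.
\label{tv}
\end{equation}

We now change the hypothesis one unit at a time. Let $Q_i$ be the law of the sample, averaged over the prior of $\theta$, when $\zeta_l\sim\lambda_1$ for $l\le i$ and $\zeta_l\sim\lambda_0$ for $l>i$. The variables that generate $\mathcal G_i$ have the same joint law in the experiments defining $Q_{i-1}$ and $Q_i$. If $B_i=0$, the conditional law of $Y_i$ given $\mathcal G_i$ is also the same in both. If $B_i=1$, then given $\mathcal G_i$ the observation $Y_i$ is a function of $\zeta_i+\theta\cdot\boldsymbol Z_i$. Up to a common shift, the two conditional laws of this sum are those in \eqref{tv} with $V=V_i$. By Lemma~\ref{lem:post},
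\[
\operatorname{TV}(Q_0,Q_n)\le\sum_{i=1}^n\operatorname{TV}(Q_{i-1},Q_i)\le n\big(n^{-2}+2e^{-cd}\big)\longrightarrow0 .
\]
Le Cam's argument shows that $L_h\ge c\eta/\log^2n$ with worst-case probability at least $\frac12-o(1)$. Since $\eta\ge\bar r(\log n)^{-C}$, this completes the proof of Theorem~\ref{thm:rates}(ii). \qed

\end{document}
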